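# When can a penalty replace a constraint? Worst-case rates for nonconvex risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonconvex problem, a penalty can miss solutions that the corresponding constraint finds. We determine the resulting loss in worst-case excess risk for global minimizers. Consider any class of binary classifiers, any penalty, and a constraint level $\tau$ that satisfies a mild nondegeneracy condition. Let $d(r)$ be the VC dimension of the classifiers with penalty at most $r$. We prove that the best solution on the penalized path, even when chosen by an oracle, has worst-case error of exact order $\sup_{r\ge\tau}(\tau/r)\sqrt{\min\{d(r),n\}/n}$. The penalty therefore attains the $n^{-1/2}$ rate of the constraint if and only if $d(r)=O(r^2)$. Similar formulas hold up to logarithmic factors under bounded label noise, and for bounded regression with absolute loss and a tuning parameter fixed in advance. We apply the results to variable selection in discriminant analysis and to $\ell_1$-penalized rank-one regression.

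## 1 Introduction

Most estimators for high-dimensional data balance a loss $f_n$ against a measure of complexity $P$. This can be done with a penalty,

$$\hat h_\lambda=\arg\min_{h}\{f_n(h)+\lambda P(h)\},\tag{1}$$

or with a constraint,

$$\hat h_\tau=\arg\min_h\{f_n(h)\}\quad\text{subject to}\quad P(h)\le\tau.\tag{2}$$

For convex problems such as the lasso (Tibshirani 1996), Lagrangian duality shows that (1) and (2) trace the same path of solutions (Bertsekas 1999, Chapter 5). It is customary to treat them as interchangeable in nonconvex problems as well.

Gaynanova, Booth & Wells (2014) showed that this custom can mislead. The $\ell_1$-penalized generalized eigenvalue problem can jump from zero to a dense vector, missing sparse solutions that the $\ell_1$ constraint finds. They traced the jump to a duality gap, and proposed extending the theory to a broader class of nonconvex problems.

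A duality gap alone does not make the penalty a worse statistical method, because the missing solutions may not be needed. Our goal is to decide when they are. We show that the answer depends on how fast the complexity of the set $\{P\le r\}$ grows with $r$. The constraint pays for this complexity at $r=\tau$, whereas the penalty pays for its least concave majorant.

Several lines of work are related. Structural risk minimization gives risk bounds when the penalty dominates the complexity (Vapnik 1998, Barron et al. 1999, Bartlett et al. 2002), and our upper bounds are of this familiar kind. The lower bounds known to us concern particular models or prescribed tuning:

- Birgé & Massart (2007) show that penalties below a minimal size fail in Gaussian model selection.
- Kearns et al. (1997) and Grünwald & Langford (2007) construct problems on which a given penalized rule fails. Zhu & Srebro (2025) find the limiting error of a description-length rule for prescribed $\lambda$ and the worst prior.
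- Arlot (2010) shows that in heteroscedastic regression, penalties based on dimension can lose a constant factor however they are calibrated.

Our main lower bound holds for each given class and penalty, and for all $\lambda$ at once. It therefore covers cross-validation and every other way of choosing a solution of (1). To our knowledge no such characterization was available.

For global minimizers, worst-case excess risk and nondegenerate constraint levels, we obtain

1. the exact order of the error of the penalized path in binary classification, which equals the $n^{-1/2}$ rate of the constraint precisely when the VC dimension grows at most quadratically in the penalty;
2. the order under bounded label noise, up to logarithmic factors, where the critical growth is linear;
3. the order in bounded regression with absolute loss and prespecified $\lambda$, up to logarithmic factors, together with a lower bound for the whole path.

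Section 2 defines the problem, and Section 3 gives an example. Section 4 contains the main theorem. Section 5 treats bounded noise and regression, Section 6 gives applications, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Penalized and constrained risk minimization

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[-1,1]$. Let $P:\mathcal H\to[0,\infty)$ be any penalty with $P(h_0)=0$ for some $h_0\in\mathcal H$, and write $\mathcal H_r=\{h:P(h)\le r\}$. We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $\mu$ on $\mathcal X\times[-1,1]$, and set

$$f(h)=\frac12\,\mathbb E|Y-h(X)|,\qquad f_n(h)=\frac1{2n}\sum_{i=1}^n|Y_i-h(X_i)|.$$

In *classification*, $Y$ and all $h\in\mathcal H$ take values in $\{-1,1\}$, so $f$ is the misclassification rate. We then write $d(r)$, possibly infinite, for the VC dimension of $\mathcal H_r$.

We assume that the minima in (1) and (2) are attained, that ties are broken by a fixed rule, and that all suprema and infima are measurable. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\wedge b=\min(a,b)$.

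Fix $\tau>0$. The excess risk of $h$ is $\mathcal E(h)=f(h)-\inf_{g\in\mathcal H_\tau}f(g)$. The *penalized path* $\Pi$ is the set of all solutions of (1) for all $\lambda\ge0$. We compare

$$\mathcal E_n^{\rm con}=\sup_\mu\mathbb E\,\mathcal E(\hat h_\tau),\qquad
\mathcal E_n^{\rm pen}=\inf_{\lambda\ge0}\sup_\mu\mathbb E\,\mathcal E(\hat h_\lambda),\qquad
\mathcal E_n^{\rm path}=\sup_\mu\mathbb E\inf_{h\in\Pi}\mathcal E(h).$$

In the last quantity an oracle that knows $\mu$ picks the solution, so $\mathcal E_n^{\rm path}\le\mathcal E_n^{\rm pen}$. Parkinson et al. (2024) use a similar oracle over the whole Pareto frontier of loss and norm.

A gap cannot be expected if everything available at level $\tau$ is also available at almost no cost. The following condition excludes this case. For a probability measure $\nu$ on $\mathcal X$, let $\rho_\nu(h,g)=\frac12\int|h-g|\,d\nu$.

**Definition.** Let $0<\kappa\le1$. The level $\tau$ is *$\kappa$-effective* if there are $h^*\in\mathcal H_\tau$ and $\nu$ such that $\rho_\nu(h,h^*)\ge\kappa$ whenever $P(h)<\kappa\tau$.

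In classification, each of the following is sufficient.

1. The penalty is integer valued, and $\mathcal H_\tau$ labels some finite set in a way that $\mathcal H_0$ cannot. Then $\tau$ is $\kappa$-effective for some $\kappa>0$, with $\nu$ uniform on that set.
2. We have $\kappa\le1/10$, $1\le d(\tau)<\infty$ and $d(\kappa\tau)\le d(\tau)/10$. Take $\nu$ uniform on a shattered set of size $m=d(\tau)$. By Sauer's lemma, $\mathcal H_{\kappa\tau}$ gives at most $2^{0.47m}$ labelings of it. Each is within Hamming distance $m/10$ of at most $2^{0.47m}$ labelings, so some labeling is far from all of them.

The source of the gap is the standard fact that a penalty finds only points on the convex hull of the attainable pairs $(P,f_n)$ (Everett 1963; Gaynanova et al. 2014, Section 5). We use it in the following form.

**Proposition 1.** *Let $h\in\Pi$, $g_0,g_1\in\mathcal H$ and $t\in[0,1]$. If $(1-t)P(g_0)+tP(g_1)\le P(h)$, then*

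$$f_n(h)\le(1-t)f_n(g_0)+tf_n(g_1).$$

A good rule is thus missing from the path whenever it is beaten by a mixture of a rule that underfits and a rule that overfits.

## 3 An example of restriction on solution sparsity

Let $\mathcal H$ consist of the signs of polynomials of degree at most $D$ on $\mathbb R^p$, with $\operatorname{sign}(0)=1$. Let $P(h)$ be the number of variables on which $h$ depends.

**Proposition 2.** *Fix $D\ge3$ and let $p=n$. Let $X\sim N(0,I_p)$. Given $X$, let $Y$ equal the sign of its first coordinate with probability $(1+\theta)/2$. There are constants $c,C$ depending only on $D$ such that, if*

$$C\sqrt{\log n/n}\le\theta\le c\,n^{-1/D},$$

*then the following holds with probability tending to one. The solution of (2) with $\tau=1$ selects exactly the first variable, while every $h\in\Pi$ satisfies*

$$P(h)=0\quad\text{or}\quad P(h)\ge c\,n^{1/D}.$$

This is the jump that Gaynanova et al. (2014) found for eigenvalue problems, and here it skips the correct model. Nonconvexity does not explain its effect on the risk. The problem is also nonconvex for $D\le2$, where the worst-case rates over all distributions turn out to agree.

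## 4 Exact order of the error of the penalized path

We begin with an upper bound, whose proof applies to any loss with values in $[0,1]$.

**Proposition 3.** *Let $b\ge n^{-1/2}$, and suppose that $\mathbb E\sup_{h\in\mathcal H_r}\{f(h)-f_n(h)\}\le br/\tau$ for all $r\ge\tau$. Then $\lambda=4b/\tau$ gives $\mathbb E\,\mathcal E(\hat h_\lambda)\le7b$.*

In classification, it is classical that $\mathcal E_n^{\rm con}\le C\sqrt{(d(\tau)\wedge n)/n}$. Proposition 3 replaces this bound by a multiple of

$$\Psi_n=\sup_{r\ge\tau}\ \frac\tau r\sqrt{\frac{d(r)\wedge n}{n}}.\tag{3}$$

Our main result is that this cannot be improved for any class, any penalty or any method of tuning.

**Theorem 1.** *In classification, let $\tau$ be $\kappa$-effective. There are absolute constants $c,C$ such that for all $n\ge1$,*

$$c\,\kappa^9\,\Psi_n\le\mathcal E_n^{\rm path}\le\mathcal E_n^{\rm pen}\le C\,\Psi_n.$$

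*Moreover, there is a distribution with Bayes rule in $\mathcal H_\tau$ under which, with probability at least $1/256$, every $h\in\Pi$ has $\mathcal E(h)\ge c\kappa^9\Psi_n$.*

Within a factor of two, $\Psi_n$ is the value at $\tau$ of the least concave majorant of $r\mapsto\sqrt{(d(r)\wedge n)/n}$ on $[0,\infty)$. Indeed, every concave majorant is at least $\Psi_n$ at $\tau$, and $r\mapsto\Psi_n(1+r/\tau)$ is a majorant.

Formula (3) also gives the required sample size. For $0<\varepsilon<1$, we have $\Psi_n\le\varepsilon$ if and only if

$$n\ge\frac1{\varepsilon^2}\sup_{1\le t<1/\varepsilon}\frac{d(t\tau)}{t^2}.$$

The constraint needs only the term $t=1$. The penalty is also affected by models up to $1/\varepsilon$ times as expensive as the target.

**Corollary 1.** *In classification, fix $\mathcal H$, $P$ and a level $\tau$ that is $\kappa$-effective for some $\kappa$. Let $d(\tau)<\infty$, so that $\mathcal E_n^{\rm con}=O(n^{-1/2})$. Then:*

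1. *$\mathcal E_n^{\rm path}=O(n^{-1/2})$ if and only if $d(r)=O(r^2)$ as $r\to\infty$.*
2. *If $d(r)\asymp r^\alpha$ with $\alpha>2$, then $\mathcal E_n^{\rm path}\asymp n^{-1/\alpha}$.*
3. *If $\log d(r)\asymp r$, then $\mathcal E_n^{\rm path}\asymp1/\log n$.*
4. *$\mathcal E_n^{\rm path}\to0$ if and only if $d(r)<\infty$ for all $r$.*

## 5 Penalty versus constraint in other settings

### 5.1 Bounded label noise

The distribution in Theorem 1 has a weak signal, so one may hope that the gap closes when labels are reliable. In fact it appears for more classes.

Fix $0<\gamma<1$. In this subsection, restrict the suprema over $\mu$ to distributions with Bayes rule in $\mathcal H_\tau$ and $|\mathbb E(Y\mid X)|\ge\gamma$ almost surely. The constraint then has error at most $Cd(\tau)\log(en)/n$ (Massart & Nédélec 2006). Define

$$\Psi_n'=\sup_{r\ge\tau}\ \frac\tau r\cdot\frac{d(r)\wedge n}{n}.$$

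**Theorem 2.** *In classification with bounded noise, suppose that both $\tau$ and $\kappa\tau/2$ are $\kappa$-effective and that $d(\tau)\wedge n\ge6$. With constants depending only on $\kappa$ and $\gamma$,*

$$\frac{c\,\Psi_n'}{\log(en)}\le\mathcal E_n^{\rm path}\le\mathcal E_n^{\rm pen}\le C\,\Psi'_n\log(en).$$

If $d(r)\asymp r^\alpha$, the rate is $n^{-1/\max(1,\alpha)}$ up to logarithmic factors. Some noise is necessary for the gap. When $\gamma=1$, any solution of (1) with $0<\lambda<1/(n\tau)$ also solves (2).

### 5.2 Regression

For real-valued classes, the role of the VC dimension is taken by the Rademacher complexity. With independent fair signs $\xi_i$, let

$$R_n(r)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H_r}\frac1n\sum_{i=1}^n\xi_ih(x_i),\qquad
\Phi_n=\sup_{r\ge\tau}\frac\tau rR_n(r).$$

The constraint satisfies $\mathcal E_n^{\rm con}\le R_n(\tau)$. Let

$$r_0=\inf\{r\ge\tau:(\tau/r)R_n(r)\ge\kappa\Phi_n/128\}$$

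be the first level that comes within a constant factor of the supremum.

**Theorem 3.** *In the regression setting of Section 2, let $\tau$ be $\kappa$-effective. The following hold with constants depending only on $\kappa$.*

*(a) For all $n\ge1$,*

$$\frac{c\,\Phi_n}{\log^2(en)}\le\mathcal E_n^{\rm pen}\le C\,\Phi_n.$$

*(b) If $\Phi_n\ge C/\sqrt n$, then*

$$\mathcal E_n^{\rm path}\ge\frac{r_0\Phi_n}{\tau}\cdot\frac{c\,\Phi_n}{\log(en)}.$$

The factor $r_0\Phi_n/\tau$ lies between $\Phi_n$ and $2$. Up to a logarithm, an oracle can therefore at most square the error, and it gains nothing when this factor is of constant order.

Theorem 3 also shows which consequence of convexity matters. If $\mathcal H$ and $P$ are convex, then $(1-\tau/r)h_0+(\tau/r)h\in\mathcal H_\tau$ for all $h\in\mathcal H_r$, and so $\Phi_n=R_n(\tau)$. The same identity holds for any nonconvex model in which $R_n(r)/r$ is nonincreasing.

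## 6 Variable selection with a constraint

### 6.1 Discriminant analysis

Let $P(h)$ be the number of selected variables. We consider the polynomial rules of Section 3, and the class of all classifiers on $\{-1,1\}^p$.

**Corollary 2.** *Let $p=n\to\infty$, and let $\tau=k$ be a fixed positive integer. For each class below, the constraint has error $O(\sqrt{\log n/n})$, and $O(\log^2n/n)$ under bounded noise. The error $\mathcal E_n^{\rm path}$ has the following order. The last column assumes $k\ge8$ and holds up to a factor of $\log n$.*

| Rule | All distributions | Bounded noise |
|---|---|---|
| Linear | $\sqrt{\log n/n}$ | $\log n/n$ |
| Quadratic | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| Polynomial of fixed degree $D\ge3$ | $n^{-1/D}$ | $n^{-1/D}$ |
| Arbitrary, binary variables | $1/\log n$ | $1/\log n$ |

In the last row, the constraint reaches accuracy $\varepsilon$ with about $\varepsilon^{-2}\log(1/\varepsilon)$ observations. The best-tuned penalty needs $\exp(c/\varepsilon)$.

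### 6.2 Rank-one regression with the $\ell_1$ penalty

Let the covariate be a $p\times\dots\times p$ array of order $K$ with entries in $[-1,1]$. Let $h(x)$ be $\langle x,v_1\otimes\dots\otimes v_K\rangle$ truncated to $[-1,1]$. Let $P(h)$ be the smallest value of $\|v_1\|_1+\dots+\|v_K\|_1$ over all representations of $h$.

In models with several factors, additive norm penalties are known to weaken as factors are added (Liu et al. 2020) and to produce discontinuous paths (Ziyin & Ueda 2022). Theorem 3 gives the statistical cost for this model.

**Corollary 3.** *Fix $K\ge2$, and let $p=2n$ and $\tau=K$. For large $n$, with constants depending only on $K$, we have $\mathcal E_n^{\rm con}\le C\sqrt{\log n/n}$, whereas*

$$\frac{c\,n^{-1/(2K)}}{\log^{3/2}n}\le\mathcal E_n^{\rm path}\le\mathcal E_n^{\rm pen}\le C\left(\frac{\log n}{n}\right)^{1/(2K)}.$$

Already for matrix covariates, replacing the $\ell_1$ constraint by the $\ell_1$ penalty changes the exponent from $1/2$ to $1/4$.

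## 7 Discussion

In the settings above, one can decide whether a penalty may replace a constraint without analyzing the optimization problem. It is enough to know how the complexity of $\{P\le r\}$ grows. When the growth is too fast, one remedy is to transform the penalty. If $d(r)\asymp r^\alpha$ in Corollary 1, then $P^a$ attains the $n^{-1/2}$ rate exactly when $a\ge\alpha/2$. The constraint needs no such knowledge, since its path is unchanged by increasing transformations of $P$.

The results have three limitations. First, they concern global minimizers, and a local minimizer of (1) may be a better estimator. Second, the least favorable distributions depend on $n$, as is usual for minimax bounds. Third, the lower bounds use the misclassification and absolute losses. They do not settle the conjecture of Gaynanova et al. (2014) for the particular least squares and likelihood methods listed there. We also have not determined $\mathcal E_n^{\rm path}$ in regression when $r_0\Phi_n/\tau$ is small.

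## Appendix

### Standard facts

Facts F1–F3 can be found in Boucheron et al. (2013), and F4 in Boucheron et al. (2005, Section 5.1).

**F1.** If changing one of $n$ independent variables changes $Z$ by at most $a$, then $\operatorname{Var}Z\le na^2/4$ and $\mathbb P(Z>\mathbb EZ+t)\le e^{-2t^2/(na^2)}$. For a finite set $V\subset\mathbb R^m$, $\operatorname{Var}(\max_{v\in V}\sum_i\xi_iv_i)\le2\max_{v\in V}\|v\|_2^2$.

**F2.** Symmetrization and contraction give $\mathbb E\sup_{\mathcal H_r}(f-f_n)\le R_n(r)$.

**F3.** Let $V\subset\mathbb R^m$ contain $0$ and have Euclidean covering numbers $\mathcal N(t)$. Dudley's bound is

$$\mathbb E\sup_{v\in V}\sum_i\xi_iv_i\le C\int_0^{\sup_V\|v\|_2}\sqrt{\log\mathcal N(t)}\,dt.$$

A class of sets of VC dimension at most $d$, where $d\ge1$, has $\log\mathcal N(t)\le Cd\log(e/t)$ for $t\le1$ in $L_2$ of any probability measure (Haussler 1995). In classification it follows that $\mathbb E\sup_{\mathcal H_r}|f-f_n|\le C\sqrt{(d(r)\wedge n)/n}$ when $d(r)\ge1$.

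**F4.** For such a class of sets, with probability at least $1-u$, every set $B$ in the class satisfies $|\mu_n(B)-\mu(B)|\le C(\sqrt{\mu(B)a}+a)$. Here $\mu_n$ is the empirical measure and $a=\{d\log(en)+\log(1/u)\}/n$.

We also use two elementary estimates. Assign $n$ independent fair signs to $m\le n$ cells, independently and uniformly, and let $S_x$ be the sum in cell $x$. Given all the $|S_x|$, the signs of the nonzero $S_x$ are independent and fair. Direct expansion and Hölder's inequality give

$$\mathbb ES_x^2=\frac nm,\qquad\mathbb ES_x^4\le\frac{4n^2}{m^2},\qquad\mathbb E|S_x|\ge\frac{(\mathbb ES_x^2)^{3/2}}{(\mathbb ES_x^4)^{1/2}}\ge\frac12\sqrt{\frac nm}.\tag{4}$$

Next, let $M$ be the largest count in $n$ draws among at most $n$ cells, each of probability at most $1/n$. Then $\mathbb P(M\ge k)\le n/k!$. Hence, for any fixed $u>0$, there is $C$ such that

$$\mathbb P(M>M_0)\le u/n,\qquad M_0=C\log(en)\ge1.\tag{5}$$

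### Proofs

*Proof of Proposition 1.* The penalized objective at $h$ is at most its value at $g_0$ and at $g_1$. Average these two inequalities with weights $1-t$ and $t$. The averaged penalty is at most $P(h)$, which gives the claim. □

*Proof of Proposition 2.* For integers $1\le k\le p$, the class $\mathcal H_k$ is a union of at most $p^k$ classes of VC dimension $\binom{k+D}{D}$. Sauer's lemma gives

$$\binom{k+D}{D}\le d(k)\le C(k^D+k\log p).\tag{6}$$

By F1, F3 and a union bound, with probability tending to one,

$$\sup_{\mathcal H_k}|f_n-f|\le C_1\sqrt{(k^D+k\log n)/n}\quad\text{for all }1\le k\le n.$$

Rules that ignore the first variable have risk $1/2$, and the Bayes rule has risk $(1-\theta)/2$. This proves the claim about the constraint.

Let $r=\lceil(D!\,n)^{1/D}\rceil$, which is at most $p$ for large $n$. There are at least $n$ monomials of degree at most $D$ in $r$ variables. The vectors of their values at the $n$ observations are almost surely linearly independent, so some $g\in\mathcal H_r$ has $f_n(g)=0$. The better constant rule has $f_n\le1/2$.

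Let $h\in\Pi$ with $1\le k=P(h)\le r$. Proposition 1 with $t=k/r$ gives $f_n(h)\le(1-k/r)/2$. Since $f(h)\ge(1-\theta)/2$,

$$\frac1r\le\frac\theta k+2C_1\sqrt{\frac{k^{D-2}+\log n}{n}}.$$

If $\theta\le1/(2r)$, then $k^{D-2}+\log n\ge cn^{(D-2)/D}$, and so $k\ge cn^{1/D}$ for large $n$. Solutions with $P(h)>r$ satisfy this bound too. □

*Proof of Proposition 3.* For $j\ge0$, let $Z_j=\sup_{\mathcal H_{2^j\tau}}(f-f_n)$ and $\zeta_j=Z_j-\mathbb EZ_j$. Then $\mathbb EZ_j\le2^jb$, and $\mathbb E\zeta_j^2\le b^2$ by F1. If $2^{j-1}\tau<P(h)\le2^j\tau$ with $j\ge1$, then $\lambda P(h)\ge2^{j+1}b$. Therefore

$$W:=\sup_{h\in\mathcal H}\{f(h)-f_n(h)-\lambda P(h)\}\le2b+\sum_{j\ge0}(\zeta_j-2^jb)_+.$$

The inequality $(z-t)_+\le z^2/(4t)$ gives $\mathbb EW\le3b$. For any $h\in\mathcal H_\tau$,

$$f(\hat h_\lambda)\le f_n(\hat h_\lambda)+\lambda P(\hat h_\lambda)+W\le f_n(h)+4b+W.$$

Take expectations, and then the infimum over $h$. □

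The next lemma reduces Theorems 1 and 3(b) to statements about a sample of pure noise.

**Lemma 1.** *Let $\tau$ be $\kappa$-effective, with $h^*$ and $\nu$ as in the definition. Let $f_n^0$ be the empirical risk of a sample in which $X$ has a distribution $U$ and $Y$ is an independent fair sign. Put $\Delta(h)=f_n^0(h^*)-f_n^0(h)$. Fix $r\ge\tau$, $0<b\le1$ and $0<\delta\le\kappa$, and put $s(h)=P(h)\wedge r$. Suppose that the following hold together with probability at least $1/128$:*

*(i) $\Delta(g)>4br/\tau$ for some $g\in\mathcal H_r$;*

*(ii) $\Delta(h_0)\ge-\kappa b$;*

*(iii) $\Delta(h)\le2b\,s(h)/\tau$ whenever $P(h)\ge\kappa\tau$ and $\rho_U(h,h^*)\le\delta$.*

*Then there is a distribution under which $h^*$ minimizes $f$ over all functions and, with probability at least $1/256$, every $h\in\Pi$ has $\mathcal E(h)\ge\kappa b\delta/1024$.*

*Proof.* Let $\varepsilon=\kappa b/512$. Replace each observation of the noise sample, independently with probability $\varepsilon$, by a pair $(X,h^*(X))$ with $X\sim(\nu+U)/2$. The result is an independent sample from a distribution under which

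$$\mathcal E(h)=f(h)-f(h^*)=\frac\varepsilon2\{\rho_\nu(h,h^*)+\rho_U(h,h^*)\}.$$

Let $\hat\varepsilon$ be the fraction of replaced observations, so that $|f_n-f_n^0|\le\hat\varepsilon$ on $\mathcal H$. By Markov's inequality, $\hat\varepsilon\le\kappa b/2$ except with probability $1/256$. Assume this bound and (i)–(iii).

Suppose that $h\in\Pi$ has $\mathcal E(h)<\varepsilon\delta/2$. Then $\rho_U(h,h^*)<\delta$ and $\rho_\nu(h,h^*)<\kappa$. The latter forces $s=s(h)\ge\kappa\tau$. Proposition 1, applied to $h_0$ and $g$ with $t=s/r$, gives

$$\Delta(h)\ge\Big(1-\frac sr\Big)\Delta(h_0)+\frac sr\Delta(g)-2\hat\varepsilon>\frac{4bs}\tau-2\kappa b\ge\frac{2bs}\tau.$$

This contradicts (iii). □

To verify (iii) we use dyadic levels. If $s\ge\kappa\tau$ and $j$ is the least nonnegative integer with $2^j\tau\ge s$, then

$$\kappa2^j\le2s/\tau.\tag{7}$$

*Proof of Theorem 1.* Both $h_0$ and $h^*\ne h_0$ belong to $\mathcal H_\tau$. Hence $d(\tau)\ge1$ and $n^{-1/2}\le\Psi_n\le1$. The upper bound follows from F3 and Proposition 3.

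For the lower bound, choose $r\ge\tau$ such that $m=d(r)\wedge n$ satisfies $(\tau/r)\sqrt{m/n}\ge\Psi_n/2$. Let $A$ be a set of $m$ points shattered by $\mathcal H_r$. We apply Lemma 1 with $U$ uniform on $A$ and $b=\Psi_n/128$. For the noise sample, define

$$S_x=-h^*(x)\sum_{i:X_i=x}Y_i,\qquad B(h)=\{x\in A:h(x)\ne h^*(x)\}.$$

Then $\Delta(h)=n^{-1}\sum_{x\in B(h)}S_x$, and (4) applies.

*Conditions (i) and (ii).* Let $T=\sum_x|S_x|$. By (4), $\mathbb ET\ge\sqrt{mn}/2$ and $\mathbb ET^2\le mn$. The Paley–Zygmund inequality gives $\mathbb P(T\ge\sqrt{mn}/4)\ge1/16$.

Given the $|S_x|$, the sums of $S_x$ over $B(h_0)$ and over its complement are independent and symmetric. Both are nonnegative with conditional probability at least $1/4$. By shattering, some $g\in\mathcal H_r$ has $B(g)=\{x:S_x>0\}$. Thus, with probability at least $1/64$, we have $\Delta(h_0)\ge0$ and

$$\Delta(g)=\frac{T+\sum_xS_x}{2n}\ge\frac18\sqrt{\frac mn}\ge\frac{8br}\tau.$$

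*Condition (iii).* By (4) and Markov's inequality, $\sum_xS_x^4\le2^{10}n^2/m$ except with probability $1/256$. Condition on values $|S_x|$ that satisfy this bound. By the Cauchy–Schwarz inequality,

$$\frac1{n^2}\sum_{x\in B}S_x^2\le\frac{32}n\sqrt{\frac{|B|}m}\qquad\text{for all }B\subset A.\tag{8}$$

For $j\ge0$, let $d_j=d(2^j\tau)\wedge n$ and

$$Z_j=\max\{\Delta(h):P(h)\le2^j\tau,\ |B(h)|\le\delta m\}.$$

This is a maximum of Rademacher sums with coefficient vectors $(n^{-1}|S_x|\,\mathbb 1\{x\in B(h)\})_{x\in A}$. The zero vector occurs at $h^*$, and by (8) all the vectors have norm at most $v=\delta^{1/4}\sqrt{32/n}$.

The sets $B(h)$ form a class of VC dimension at most $d_j$. Apply F3 with the probability measure proportional to $S_x^2$; the case where all $S_x$ vanish is trivial. With $w=\sqrt{32/n}$ and (8) for $B=A$, this gives

$$\log\mathcal N(t)\le Cd_j\log(ew/t)\le Cd_jw/t\qquad\text{for }t\le w.$$

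Dudley's bound and (3) now show that, conditionally,

$$\mathbb EZ_j\le C\sqrt{d_jwv}\le C\delta^{1/8}\sqrt{d_j/n}\le C\delta^{1/8}2^j\Psi_n.$$

By F1, the conditional variance of $Z_j$ is at most $2v^2\le64\sqrt\delta\,\Psi_n^2$.

Take $\delta=c\kappa^8$ with $c$ small. Then $\mathbb EZ_j\le\kappa2^jb/2$, and Chebyshev's inequality gives

$$\sum_{j\ge0}\mathbb P(Z_j>\kappa2^jb)\le\sum_{j\ge0}\frac{C\sqrt\delta}{\kappa^24^j}\le\frac1{256}.$$

Suppose that $Z_j\le\kappa2^jb$ for all $j$, and let $h$ be as in (iii). Since $\mathcal H_r$ shatters $A$, some rule with penalty at most $s(h)$ agrees with $h$ on $A$. By (7), $\Delta(h)\le2bs(h)/\tau$.

Conditions (i)–(iii) therefore hold with probability at least $1/64-2/256=1/128$. Lemma 1 gives the probability statement. Since $\mathcal E\ge0$ under its distribution, the bound in expectation follows. □

*Proof of Corollary 1.* As $n\to\infty$, $\sqrt n\,\Psi_n$ increases to $\sup_{r\ge\tau}\tau\sqrt{d(r)}/r$. This proves the first claim.

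For the second claim, the lower bound follows by taking $r\asymp n^{1/\alpha}$ in (3). The upper bound follows from $\sqrt{z\wedge1}\le z^{1/\alpha}$.

For the third, take $r=C\log n$ for the lower bound. For the upper bound, levels $r\le c\log n$ contribute $O(n^{-1/4})$, and the others contribute $O(1/\log n)$.

Finally, $d(r)=\infty$ implies $\Psi_n\ge\tau/r$, while $\Psi_n\le\max\{\sqrt{d(r)/n},\tau/r\}$ for every $r\ge\tau$. □

*Proof of Theorem 2. Upper bound.* Let $h^*$ be the Bayes rule, so that $\mathcal E(h)\ge\gamma\,\mathbb P\{h(X)\ne h^*(X)\}$. For each $1\le d<n$, the union of the nested classes $\mathcal H_r$ with $d(r)\le d$ has VC dimension at most $d$. For $h$ in this union, apply F4 with $u=1/(2n^2)$ to each of the two families of sets

$$\{(x,y):h(x)\ne h^*(x),\ y=\pm h^*(x)\}.$$

Take a union bound over $d$, and absorb the square root term into $\mathcal E(h)/2$. With probability at least $1-1/n$, every $h\in\mathcal H$ satisfies

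$$\frac12\mathcal E(h)\le f_n(h)-f_n(h^*)+C\log(en)\,\frac{d(\max\{P(h),\tau\})\wedge n}{n}.$$

The inequality is trivial when the dimension is at least $n$. For $\lambda=C\Psi_n'\log(en)/\tau$, the last term is at most $\lambda P(h)+\lambda\tau$. Hence $\mathcal E(\hat h_\lambda)\le4\lambda\tau$ on this event. Its complement contributes at most $1/n\le\Psi_n'$.

*Lower bound.* Choose $r\ge\tau$ such that $m=d(r)\wedge n$ satisfies $\tau m/(rn)\ge\Psi_n'/2$. Let $A$ be a set of $m\ge6$ points shattered by $\mathcal H_r$. Let $h_1$ and $h_2$ be the rules that make the levels $\kappa\tau/2$ and $\tau$ effective.

At each point, two of $h_0,h_1,h_2$ agree. Some pair therefore agrees on a set $A'\subset A$ of at least $m/3$ points. Call its members $h^-$ and $h^*$, in increasing order of index, and let $\nu$ be the measure associated with $h^*$. With $s=\kappa^2\tau/2$, in all three cases

$$\rho_\nu(h,h^*)<\kappa\quad\text{implies}\quad P(h)\ge P(h^-)+s.\tag{9}$$

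Write $A'=\{x_0,x_1,\dots,x_k\}$, where $m/6\le k\le n$, and let $\varepsilon\le1/2$. Draw each observation from a mixture with the following components:

- with probability $1/(2n)$ for each $j\ge1$, the point $x_j$ with label $h^*(x_j)$ flipped with probability $(1-\gamma)/2$;
- with probability $\varepsilon$, a point $X\sim\nu$ with label $h^*(X)$;
- with the remaining probability, the point $x_0$ with label $h^*(x_0)$.

This distribution has bounded noise and Bayes rule $h^*$.

Among the $k$ noisy components, let $M$ be the largest count, and let $T$ be the number drawn exactly once and with a flipped label. Let $\hat\varepsilon$ be the fraction of observations drawn from the $\nu$ component. Put $q=(1-\gamma)/16$. Then $\mathbb ET\ge2qk$ and $T\le k$, so $\mathbb P(T\ge qk)\ge q$. By Markov's inequality and (5), with probability at least $q/2$,

$$T\ge qk,\qquad\hat\varepsilon\le4\varepsilon/q,\qquad M\le C\log(en).$$

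On this event, let $g\in\mathcal H_r$ differ from $h^*$ on $A'$ at exactly those $T$ points. Suppose that $h\in\Pi$ has $\mathcal E(h)<\kappa\varepsilon$. Then (9) applies. Proposition 1 for $h^-$ and $g$, with $t=s/r$, gives

$$f_n(h^*)-f_n(h)\ge\frac{sT}{rn}-\hat\varepsilon\ge\frac{\kappa^2q\,\Psi_n'}{24}-\frac{4\varepsilon}q.$$

If $h$ differs from $h^*$ at $l$ of the points $x_1,\dots,x_k$, then $\mathcal E(h)\ge\gamma l/(2n)$. Therefore

$$f_n(h^*)-f_n(h)\le lM/n\le2M\varepsilon/\gamma.$$

For $\varepsilon=c\Psi_n'/\log(en)$ with $c$ small, the last two displays are incompatible. Hence $\mathcal E_n^{\rm path}\ge q\kappa\varepsilon/2$. □

*Proof of Theorem 3.* Let $h^*$ and $\nu$ make $\tau$ effective. Some point $x_*$ has $|h^*(x_*)-h_0(x_*)|\ge2\kappa$. Taking all $x_i=x_*$ and using (4) with $m=1$ gives $\Phi_n\ge R_n(\tau)\ge\kappa/(2\sqrt n)$. The upper bound in (a) now follows from F2 and Proposition 3.

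Choose $r\ge\tau$ and points $x_1,\dots,x_n$ at which the Rademacher average $R$ of $\mathcal H_r$ satisfies $R\ge r\Phi_n/(2\tau)$. Then $r_0\le r$ and $r\Phi_n/\tau\le2$. Let $U$ be the law of $x_I$ for a uniform index $I$. Let $M$ be the largest number of times an index is drawn, and let $M_0$ be as in (5) with $u=1$.

For a noise sample from $U$, let $S_j$ be the sum of the labels at index $j$. Jensen's inequality in the variables $|S_j|$, followed by (4), gives

$$\mathbb E\sup_{h\in\mathcal H_r}\frac1{2n}\sum_iY_ih(X_i)=\mathbb E\sup_{h\in\mathcal H_r}\frac1{2n}\sum_j\xi_j|S_j|h(x_j)\ge\frac R4\ge\frac{r\Phi_n}{8\tau}.\tag{10}$$

*Lower bound in (a).* Fix $\lambda$ and let $E_*=\sup_\mu\mathbb E\,\mathcal E(\hat h_\lambda)$.

First let $X=x_*$, and let $Y$ take the values $h_0(x_*)$ and $h^*(x_*)$ with probabilities $(1\pm t)/2$, in either order, where $t=1/(4\sqrt n)$. For any rule, the excess risks under these two distributions are nonnegative and sum to at least $\kappa t$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. Thus $E_*\ge\kappa t/4$, and we may assume that $\Phi_n\ge200/(\kappa\sqrt n)$.

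*Case 1: $\lambda\ge\Phi_n/(16\tau)$.* Put $\varepsilon=\kappa\Phi_n/64\ge n^{-1/2}$. With probability $\varepsilon$, draw $X\sim\nu$ and set $Y=h^*(X)$. Otherwise, set $X=x_*$ and let $Y$ be a fair sign. Then

$$\lambda\,\mathbb EP(\hat h_\lambda)\le\mathbb E\sup_h\{f_n(h_0)-f_n(h)\}\le\varepsilon+n^{-1/2}\le2\varepsilon.$$

By Markov's inequality, $P(\hat h_\lambda)<\kappa\tau$ with probability at least $1/2$. Since $\mathcal E(h)=\varepsilon\rho_\nu(h,h^*)$, we get $E_*\ge\kappa\varepsilon/2$.

*Case 2: $\lambda<\Phi_n/(16\tau)$.* For $\eta\in[0,1]$, draw $X\sim U$. Let $Y=h_0(X)$ with probability $\eta$, and let $Y$ be a fair sign otherwise. Then $\mathcal E(h)=\eta\rho_U(h,h_0)$. Define

$$G(\eta)=\mathbb E_\eta\max_h\{f_n(h_0)-f_n(h)-\lambda P(h)\}.$$

We have $G(1)=0$, and (10) gives $G(0)\ge\Phi_n/16$. We show that $G$ can fall by this much only if $E_*$ is large.

Resetting each label to $h_0(X_i)$ independently with probability $t$ changes $\eta$ to $\eta+t(1-\eta)$. Resetting label $i$ changes $f_n(h_0)-f_n(h)$ by at most $|h(X_i)-h_0(X_i)|/n$. Using the old solution as a candidate for the new sample therefore gives

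$$G(\eta)-G(\eta+t(1-\eta))\le2t\,\mathbb E_\eta\min\{1,M\rho_U(\hat h_\lambda,h_0)\}.$$

For $\eta\le1/2$, take $t=\eta/(1-\eta)\le2\eta$. By (5),

$$G(\eta)-G(2\eta)\le4M_0E_*+4\eta/n.$$

Let $J=\lceil\log_2n\rceil$. Taking $\eta=0$ and $t=2^{-J}$ gives $G(0)-G(2^{-J})\le2/n$. Summing over $\eta=2^{-J},\dots,1/2$ yields

$$\Phi_n/16\le4JM_0E_*+6/n.$$

Since $6/n\le\Phi_n/32$, we conclude that $E_*\ge c\Phi_n/\log^2(en)$.

*Part (b).* We apply Lemma 1 with $b=\Phi_n/128$ and $\delta=\kappa br_0/(\tau M_0)\le\kappa$. Here $\Delta(h)=(2n)^{-1}\sum_iY_i\{h(X_i)-h^*(X_i)\}$. By F1, the supremum of $\Delta$ over any fixed subclass has variance at most $1/n$. Also $\mathbb E\Delta(h_0)=0$, and (10) gives $\mathbb E\sup_{\mathcal H_r}\Delta\ge16br/\tau$. If $2^j\tau<r_0$, then $Z_j=\sup_{\mathcal H_{2^j\tau}}\Delta$ satisfies

$$\mathbb EZ_j\le R_n(2^j\tau)/2\le\kappa2^jb/2.$$

By Chebyshev's inequality and (5), outside an event of probability at most $C/(\kappa^2n\Phi_n^2)+1/n$, conditions (i) and (ii) hold, $M\le M_0$, and $Z_j\le\kappa2^jb$ for all such $j$. Under the assumption on $\Phi_n$, the exceptional probability is at most $1/2$.

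Let $h$ be as in (iii), and let $j$ correspond to $s(h)$ as in (7). If $2^j\tau<r_0$, then $s(h)=P(h)$ and $\Delta(h)\le Z_j\le\kappa2^jb$. Otherwise,

$$\Delta(h)\le M\rho_U(h,h^*)\le M_0\delta=\kappa br_0/\tau\le\kappa2^jb.$$

In both cases (7) gives (iii), and Lemma 1 completes the proof. □

*Proof of Corollary 2.* For polynomial rules, (6) holds for every $D\ge1$. For arbitrary rules, the same argument gives $2^l\le d(l)\le C(2^l+l\log p)$ for integers $1\le l\le p$. In all cases $d(1)\ge\lfloor\log_2p\rfloor$, as seen from points whose coordinates list all sign patterns. Substituting these bounds into $\Psi_n$ and $\Psi_n'$ gives the two columns of the table.

It remains to check effectiveness. Let $\nu$ be uniform on four points whose first two coordinates range over $\{-1,1\}^2$ and whose other coordinates are fixed. The rule $\operatorname{sign}(x_1)$ is at distance $1/2$ from both constant rules, so the level $k$ is $1/(2k)$-effective. The rule $\operatorname{sign}(x_1+x_2-1)$ is at distance at least $1/4$ from every rule with fewer than two variables. For $k\ge8$ and $\kappa=2/k$, the levels $k$ and $\kappa k/2=1$ are therefore both $\kappa$-effective. Apply Theorems 1 and 2. □

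*Proof of Corollary 3.* If $P(h)\le r$, then $h$ has a coefficient array of $\ell_1$ norm at most $(r/K)^K$. Contraction and the bound for a maximum of $2p^K$ Rademacher sums give

$$R_n(r)\le\min\{1,C(r/K)^K\sqrt{\log n/n}\}.\tag{11}$$

This bounds $\mathcal E_n^{\rm con}$ and shows that $\Phi_n\le C(\log n/n)^{1/(2K)}$. The level $K$ is $1/3$-effective: take $h^*(x)=x_{1,\dots,1}$ and a point mass at an array with this entry equal to one.

Let $H$ consist of $n$ rows of a Hadamard matrix of order $m$, where $n\le m<2n$. For $\xi\in\{-1,1\}^n$, the vector $\beta=H^\top\xi/m$ satisfies $H\beta=\xi$ and $\|\beta\|_1\le\sqrt m\|\beta\|_2=\sqrt n$.

Place row $i$ of $H$ in the entries $(\cdot,1,\dots,1)$ of the $i$th array, with zeros elsewhere. Take $v_1$ proportional to $\beta$ and the other factors proportional to the first basis vector, all with $\ell_1$ norm $\|\beta\|_1^{1/K}$. This fits $\xi$ with penalty at most $Kn^{1/(2K)}$. Hence $R_n(Kn^{1/(2K)})=1$ and $\Phi_n\ge n^{-1/(2K)}$.

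Combining this with (11) gives $r_0^{K-1}\ge cn^{(K-1)/(2K)}/\sqrt{\log n}$, and so $r_0\ge cn^{1/(2K)}/\sqrt{\log n}$. Both claims about the penalty now follow from Theorem 3. □
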